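\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Inexact Proximal Operators for the Trace Lasso\\ in Polylogarithmically Many SVDs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inexact proximal gradient methods keep the iteration counts of the exact methods, but they are only as fast as the solver for the proximal operator. For the trace Lasso this operator is a semidefinite program, and no exact solver is known. The known worst-case bounds on the number of inner iterations are polynomial either in the inverse error or in the dimension. In this paper, we first prove that no finite procedure built from arithmetic, radicals and singular value decompositions (SVDs) computes the operator exactly. We then give an algorithm that reaches relative error $\zeta$ for any $l\times N$ design matrix with $O(\log^2(N/\zeta))$ SVDs and nearly linear additional work. The bound does not depend on the conditioning of the design or on the regularization parameter. Thus, up to logarithmic factors, the proximal operator costs as much as evaluating the norm. The reason is that the rescaled Hessian of the trace Lasso is a graph Laplacian which changes little under coordinatewise scaling. Finally, we give applications to the robust trace Lasso, to the dual norm, and to non-convex Schatten regularizers.
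\end{abstract}

\section{Introduction}
Regularized learning models are commonly trained by solving
\begin{equation}\label{problem}
\min_{x\in\R^N} f(x)=g(x)+h(x),
\end{equation}
where the loss $g$ is smooth and may be non-convex, and the regularizer $h$ is non-smooth. Each iteration of a proximal gradient method evaluates
\begin{equation}\label{prox}
\Prox_{\gamma h}(y)=\arg\min_{z\in\R^N} Q(z),\qquad Q(z)=\frac1{2\gamma}\|z-y\|^2+h(z).
\end{equation}
This takes one thresholding for the $\ell_1$ norm, a sort and a merge for OSCAR, and one SVD for the trace norm or a rank constraint. For harder regularizers, (\ref{prox}) is solved approximately. The outer convergence rates survive if the errors are small enough, both for convex problems \cite{schmidt,villa} and for non-convex problems \cite{gu,yao}.

However, these results leave the cost of the inner solver open. Gu, Wang, Huo and Huang \cite{gu} single out the \emph{trace Lasso}
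\begin{equation}\label{tl}
h(x)=\lambda\|X\Diag(x)\|_*,\qquad X\in\R^{l\times N},
\end{equation}
as a regularizer for which no exact solver is available, and they treat (\ref{prox}) by a subgradient method. The trace Lasso was introduced by Grave, Obozinski and Bach \cite{grave} for correlated designs. For unit columns and $\lambda=1$, it is the $\ell_1$ norm when the columns are orthogonal and the $\ell_2$ norm when they coincide. Singular value thresholding does not apply, because the matrix must keep the form $X\Diag(x)$.

Table \ref{table} lists the available solvers. Each known bound contains a power of the inverse error or of the dimension. Two questions remain: is inexactness really necessary, and how much does an accurate proximal step cost? We answer both.

\begin{table}[h]
\centering\small
\caption{Solvers for the proximal operator of the trace Lasso, with their standard worst-case bounds for relative error $\zeta$. (Data-dependent factors are omitted in the first five rows. The last row has none.)}\label{table}
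\begin{tabular}{c|c|c|c}
\hline
\textbf{Algorithm}&\textbf{Iterations}&\textbf{Main cost per iteration}&\textbf{Reference}\\\hline
Reweighted least squares&no rate stated&eigendecomposition&\cite{grave}\\
Subgradient&$O(1/\zeta)$&SVD&\cite{gu}\\
Accelerated primal-dual&$O(1/\sqrt\zeta)$&SVD&\cite{cp}\\
Cutting plane&$O(N\log(N/\zeta))$&SVD&\cite{lsw}\\
Interior point&$O(\sqrt{l+N}\log((l+N)/\zeta))$&semidefinite Newton system&\cite{nn}\\\hline
Clipped Newton&$O(\log^2(N/\zeta))$&SVD&This paper\\\hline
\end{tabular}
\end{table}

\noindent\textbf{Contributions.}
\begin{enumerate}
\item We compute the proximal operator of the trace Lasso with $O(\log^2(N/\zeta))$ SVDs and $\widetilde O(lN)$ other operations, for all $X,y,\lambda,\gamma$ (Theorem \ref{main}). This is the main result.
\item We prove that no finite number of SVDs, radicals and arithmetic operations computes it exactly, already for a $3\times6$ design (Theorem \ref{noexact}).
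\item We show that the robust trace Lasso has the complexity of an exact proximal gradient method, up to logarithms, with all inner work counted (Theorem \ref{outer}). We also compute the dual norm (Theorem \ref{dual}) and the global proximal operator of a non-convex variant (Theorem \ref{schatten}).
\end{enumerate}

\section{Related Works}
Several works reduce the inner cost by using the structure of $h$. Mairal et al.\ \cite{mairal} solve (\ref{prox}) for sums of $\ell_\infty$ norms by network flows. Li and Wang \cite{liwang} obtain a logarithmic inner cost through a quadratic growth condition. We assume no such condition. Submodularity of spectral functions of submatrices is known for set functions \cite{fg}, and continuous submodularity is studied in \cite{topkis,bach}.

The closest techniques come from scaling problems. Box-constrained Newton methods with Laplacian Hessians were developed for matrix scaling in \cite{cmtv,alow}. Jambulapati, Li and Tian \cite{jlt} extended them to a log-determinant objective that is convex in logarithmic coordinates. They proved that its Hessian is stable in $\ell_\infty$, and sparsified it from matrix-vector products with distortion $N^{o(1)}$. Theorem \ref{structure} is an analogue of their stability bound. Our objective, however, need not be convex in logarithmic coordinates, and its minimizer may have zero entries. Our sparsifier uses an explicit factorization, and has constant distortion and polylogarithmic overhead.

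For quadratic programs with M-matrices, Vladu \cite{vladu} gave an interior point method with $\widetilde O(N^{1/3})$ iterations. Reductions of M-matrix scaling to Laplacian systems appear in \cite{ajss,lst}. Further borrowed ideas are credited where they are used.

\section{Preliminaries}
Products $x\circ z$, quotients, $e^x$, $\log x$, minima $x\wedge z$, maxima $x\vee z$ and inequalities between vectors are coordinatewise. We write $\|u\|_M^2=u^TMu$ and $d=\min\{l,N\}$.

\medskip\noindent\textbf{Inexact proximal operator:} As in \cite{schmidt,gu}, we write $z\in\Prox^\varepsilon_{\gamma h}(y)$ if $Q(z)\le\min Q+\varepsilon$. For convex $h$, this implies $\|z-\Prox_{\gamma h}(y)\|\le\sqrt{2\gamma\varepsilon}$. The \emph{relative error} is
\[
\zeta=\gamma\varepsilon/\|y\|^2 .
\]
If $y=0$ or $\zeta\ge1/2$, then $z=0$ is admissible. We therefore assume $0<\zeta<1/2$.

\medskip\noindent\textbf{Cost model:} We count thin SVDs of matrices of size at most $l\times N$. Separately, we count operations on real numbers, including elementary functions and random draws. We do not analyze bit complexity. The notation $\widetilde O$ hides powers of $\log(N/(\zeta\beta))$, where $\beta$ is the failure probability.

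\medskip\noindent\textbf{Normalized problem:} Let $A=\gamma\lambda X/\|y\|$, with columns $a_i$, and let $b=|y|/\|y\|$. Define
\begin{equation}\label{F}
\Omega(x)=\|A\Diag(x)\|_*,\qquad F(x)=\tfrac12\|x-b\|^2+\Omega(x).
\end{equation}
With $\mathrm{sign}(0)=1$, we have $Q(\|y\|\,\mathrm{sign}(y)\circ x)=\|y\|^2F(x)/\gamma$. Also $F(|x|)\le F(x)$. So the task is to minimize $F$ over $x\ge0$ within $\zeta$. The function $\Omega$ is convex and invariant under sign changes. Hence it is nondecreasing on $x\ge0$, and $\Omega(x)\ge |x_i|\|a_i\|$.

\medskip\noindent\textbf{Diagonally dominant matrices:} The Laplacian with weights $w_{ij}\ge0$ is the matrix of the form $\sum_{i<j}w_{ij}(u_i-u_j)^2$. We call $M$ an \emph{SDDM matrix} if it is a Laplacian plus a positive diagonal matrix. Then
\begin{equation}\label{form}
\langle u,Mv\rangle=\sum_{i<j}w_{ij}(u_i-u_j)(v_i-v_j)+\sum_i c_iu_iv_i,\qquad c_i>0.
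\end{equation}
Given such an $M$ and a vector $r$, the solvers of \cite{st,ks} return $u$ with
\begin{equation}\label{solve}
\|u-M^{-1}r\|_M\le\frac{1}{20\sqrt N}\|r\|_{M^{-1}}
\end{equation}
with probability at least $1-\beta$, in $\widetilde O(\mathrm{nnz}(M))$ operations.

\medskip\noindent\textbf{Submodularity:} A function $\Phi$ is submodular if $\Phi(x\wedge z)+\Phi(x\vee z)\le\Phi(x)+\Phi(z)$. A $C^2$ function on the positive orthant is submodular if $\partial_i\partial_j\Phi\le0$ for all $i\ne j$ \cite{topkis}.

\section{Inexact Proximal Algorithms}
We first describe the structure of the trace Lasso, and then give a basic and a sparsified version of the algorithm.

\subsection{Laplacian Structure}
For $x>0$, let $B=A\Diag(x)=U\Diag(\sigma)V^T$ be a thin SVD. For $t>0$, put
\[
P_t=I-t^2(t^2I+B^TB)^{-1}=V\Diag\Big(\frac{\sigma^2}{\sigma^2+t^2}\Big)V^T .
\]

\begin{theorem}\label{structure}
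The function $\Omega$ is smooth on the positive orthant, and $x_i\partial_i\Omega(x)=\sum_k\sigma_kV_{ik}^2$. The matrix $\Lambda(x)=\Diag(x)\nabla^2\Omega(x)\Diag(x)$ has the following properties.
\begin{enumerate}
\item It is the Laplacian with weights $w_{ij}=\frac4\pi\int_0^\infty(P_t)_{ij}^2\,dt$. In particular, $\Omega$ is submodular. Moreover $\Lambda_{ii}(x)\le2x_i\|a_i\|$.
\item For all $x,x'>0$, we have $\Lambda(x')\preceq\exp(12\|\log(x'/x)\|_\infty)\,\Lambda(x)$.
\end{enumerate}
\end{theorem}

\subsection{Basic Version}
For $\mu>0$, consider the barrier function $\Phi_\mu(x)=F(x)-\mu\sum_i\log x_i$. Its rescaled gradient and Hessian are
\[
r_\mu(x)=x\circ\nabla F(x)-\mu\one,\qquad H_\mu(x)=\Lambda(x)+\Diag(x)^2+\mu I .
\]
A classical short-step method reduces $\mu$ by a factor $1-\Theta(N^{-1/2})$ in each phase. Algorithm \ref{alg} reduces it by a constant factor. The resulting Newton steps can be far too long, so we clip them to a small multiplicative box. Homogeneity and submodularity guarantee that this clipping never increases $\Phi_\mu$.

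Each phase starts at a point $\bar x$ and uses one SDDM matrix $M$ with
\begin{equation}\label{precond}
0.95\,M\preceq H_\mu(\bar x)\preceq1.05\,M .
\end{equation}
The basic version forms $M$ from a Riemann sum for the weights $w_{ij}$, and solves the linear systems by Cholesky factorization.

\begin{algorithm}[h]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{Clipped Newton method for the proximal operator of the trace Lasso}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $A$ and $b$ as in (\ref{F}), relative error $\zeta$.
\ENSURE $\|y\|\,\mathrm{sign}(y)\circ x$, with zeros in the deleted coordinates.
\STATE Set $\delta=1/2400$, $\omega=N/\zeta$ and $\mu=\mu_0=(2\omega/\delta)^2$.
\STATE Delete the coordinates with $\|a_i\|>\omega$, and return $0$ if none remain. Set $x=\sqrt{\mu_0}\,\one$.
\WHILE{$\mu>\zeta/(4N)$}
\STATE Set $\mu\leftarrow e^{-\delta}\mu$ and $\bar x\leftarrow x$. Compute an SDDM matrix $M$ satisfying (\ref{precond}).
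\FOR{$j=1,\dots,\lceil\log_{10}(100N\mu_0/(\delta^2\mu))\rceil$}
\STATE Compute $r=r_\mu(x)$ by one SVD, and compute $u$ satisfying (\ref{solve}).
\STATE $x\leftarrow\big((x\circ e^{-u})\vee e^{-2\delta}\bar x\big)\wedge\bar x$.
\ENDFOR
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{Sparsified Version}
When $N\gg l$, even writing down $\Lambda(\bar x)$ can cost more than an SVD. The sparsified version samples $\widetilde O(N)$ edges of this Laplacian without forming it, and uses a fast solver for (\ref{solve}).

\begin{lemma}\label{sparse}
In line 4 of Algorithm \ref{alg}, one SVD and $\widetilde O(N^2d)$ further operations give an SDDM matrix satisfying (\ref{precond}). With probability at least $1-\beta$, one SVD and $\widetilde O(Nd)$ further operations give such a matrix with $\widetilde O(N)$ nonzero entries.
\end{lemma}

\section{Convergence Analysis}
We first show that some error is unavoidable, and then bound the cost of making it small. All proofs are in the Appendix.

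\subsection{Nonexistence of an Exact Solver}
\begin{definition}[Finite SVD procedure]
A finite SVD procedure starts from its input and the rational numbers, and performs finitely many steps. Each step is an arithmetic operation, a comparison, a real $k$-th root, or an SVD or symmetric eigendecomposition of a real matrix of any size whose entries have already been computed. Bases of eigenspaces are chosen by elimination and orthonormalization.
\end{definition}

\begin{theorem}\label{noexact}
There are $X\in\R^{3\times6}$ with unit columns, $y\in\R^6$ and $\gamma>0$, all expressible by square roots of rational numbers, such that no finite SVD procedure computes $\Prox_{\gamma h}(y)$ for $h(x)=\|X\Diag(x)\|_*$.
\end{theorem}
\begin{remark}
The usual exact solvers for the $\ell_1$ norm, OSCAR, the trace norm and rank constraints are finite SVD procedures. So Theorem \ref{noexact} separates the trace Lasso from the other two applications in \cite{gu}. The model does not include root finding for general polynomials.
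\end{remark}

\subsection{Complexity of the Clipped Newton Method}
\begin{theorem}\label{main}
Let $h$ be the trace Lasso (\ref{tl}), with arbitrary $X$, $y$ and $\lambda,\gamma>0$. Algorithm \ref{alg} returns a point of $\Prox^\varepsilon_{\gamma h}(y)$ using
\[
O\big(\log^2(N/\zeta)\big)\ \text{SVDs},\qquad \zeta=\gamma\varepsilon/\|y\|^2,
\]
where the implied constant is absolute.
\begin{enumerate}
\item The basic version is deterministic and uses $\widetilde O(lN+N^3)$ other operations.
\item The sparsified version succeeds with probability at least $1-\beta$ and uses $\widetilde O(lN)$ other operations.
\end{enumerate}
\end{theorem}
\begin{remark}
The last iterate has $\nabla F(x)>0$. Hence $\langle x,\nabla F(x)\rangle$ is a computable bound on its error for the problem on the retained coordinates.
\end{remark}
\begin{remark}
A high-accuracy solver cannot be much cheaper than a high-accuracy evaluation of the trace norm. Indeed, take $\lambda=1$, $\gamma=\xi/\|X\|_F$ and $p=\Prox_{\gamma h}(\one)$. By homogeneity, $\langle p,\one-p\rangle/\gamma=h(p)$. Since $h$ is $\|X\|_F$-Lipschitz, $|h(p)-\|X\|_*|\le\xi\|X\|_*$. So one call with $\zeta=\mathrm{poly}(\xi/N)$ gives $\|X\|_*$ with relative error $O(\xi)$.
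\end{remark}

\section{Applications}
\subsection{Robust Trace Lasso}
The robust trace Lasso of \cite{gu} combines (\ref{tl}) with the correntropy loss, which is non-convex and has a Lipschitz gradient. The inexact proximal gradient method (IPG) computes $x_{k+1}\in\Prox^\varepsilon_{\gamma h}(y_k)$ with $y_k=x_k-\gamma\nabla g(x_k)$. We measure stationarity by $\mathcal G(x_k)=(x_k-\Prox_{\gamma h}(y_k))/\gamma$.

\begin{theorem}\label{outer}
Let $\nabla g$ be $L$-Lipschitz, $\gamma\le1/L$, $\tau>0$ and $f(x_0)-\inf f\le\Delta$ with $\Delta>0$. Run IPG for $T=\lceil4\Delta/(\gamma\tau^2)\rceil$ iterations with $\varepsilon=\gamma\tau^2/4$, using Algorithm \ref{alg}. Then $\frac1T\sum_{k<T}\|\mathcal G(x_k)\|^2\le\tau^2$, and the total number of SVDs is
\[
O\Big(T\log^2\big(2N(T+\|y_0\|/(\gamma\tau))\big)\Big).
\]
\end{theorem}
\begin{remark}
The total is $O(\tau^{-2}\log^2(1/\tau))$. In the same scheme, the subgradient and primal-dual bounds of Table \ref{table} give $O(\tau^{-4})$ and $O(\tau^{-3})$.
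\end{remark}

\subsection{Dual Norm}
The dual norm is needed for duality gaps of (\ref{problem}). It also determines the smallest $\lambda$ for which $0$ is stationary. It is the value of the semidefinite program $\min\{\|W\|_2:\mathrm{diag}(X^TW)=v\}$.

\begin{theorem}\label{dual}
Let $X$ have no zero column and let $0<\xi<1/2$. The dual norm of $x\mapsto\|X\Diag(x)\|_*$ can be evaluated at any $v$ with relative error $\xi$ by $O(\log(N/\xi))$ calls to Algorithm \ref{alg}, using $O(\log^3(N/\xi))$ SVDs in total.
\end{theorem}

\subsection{Non-convex Trace Lasso}
For non-convex $h$, the analysis of \cite{gu} requires a point within $\varepsilon$ of the \emph{global} minimum of $Q$. Submodularity provides one for the Schatten variants of (\ref{tl}), although here the dependence on the error is polynomial.

\begin{theorem}\label{schatten}
Let $0<q<1$ and $h(x)=\lambda\sum_k\sigma_k(X\Diag(x))^q$. A point of $\Prox^\varepsilon_{\gamma h}(y)$ can be computed with $\mathrm{poly}(N,1/\zeta)$ evaluations of $h$ and other operations.
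\end{theorem}

\section{Conclusion}
The proximal operator of the trace Lasso cannot be computed by a finite SVD procedure, but $O(\log^2(N/\zeta))$ SVDs approximate it on every input. As a result, inexact proximal gradient methods for this regularizer pay only polylogarithmic factors for their inner loops. Our constants are conservative, and we report no experiments. A practical rule for reducing $\mu$ and a finite-precision analysis are left for future work.

\appendix
\section{Appendix}
\subsection{Proof of Theorem \ref{structure}}
Let $S(x)=BB^T=\sum_ix_i^2a_ia_i^T$. The case $A=0$ is trivial. Otherwise we restrict to the span of the $a_i$, so that $S(x)\succ0$ for $x>0$. Then $\Omega=\mathrm{tr}\,S^{1/2}$ is smooth. Since $\int_0^\infty\log(1+\sigma^2/t^2)\,dt=\pi\sigma$, we have
\begin{equation}\label{logdet}
\Omega(x)=\frac1\pi\int_0^\infty\psi_t(x)\,dt,\qquad \psi_t(x)=\log\det(I+S(x)/t^2).
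\end{equation}
Using $P_t=B^T(t^2I+S)^{-1}B$, differentiation gives
\begin{equation}\label{deriv}
x_i\partial_i\psi_t=2(P_t)_{ii},\qquad x_ix_j\partial_i\partial_j\psi_t=-4(P_t)_{ij}^2\quad(i\ne j).
\end{equation}
These derivatives are $O(1/(1+t^2))$ locally uniformly in $x$, so we may differentiate (\ref{logdet}) under the integral. This gives the gradient formula, and $\Lambda_{ij}=-w_{ij}$ for $i\ne j$.

Homogeneity gives $\nabla^2\Omega(x)x=0$, that is, $\Lambda(x)\one=0$. Thus $\Lambda(x)$ is the stated Laplacian. Since $0\preceq P_t\preceq I$, we have $\sum_j(P_t)_{ij}^2\le(P_t)_{ii}$. Hence $\Lambda_{ii}\le2x_i\partial_i\Omega\le2x_i\|a_i\|$.

For the second part, let $Z=\Diag(z)$ and write $[P,Z]=PZ-ZP$. By the first part,
\begin{equation}\label{comm}
z^T\Lambda(x)z=\frac2\pi\int_0^\infty\big\|[P_t,Z]\big\|_F^2\,dt .
\end{equation}
Put $G=B^TB$ and $K=t^2I+G$. Then $[P_t,Z]=t^2K^{-1}[G,Z]K^{-1}$. Let primes denote the same objects at $x'$, and let $E=\Diag(x'/x)$. We have $G'=EGE$, and $E$ commutes with $Z$. Therefore $[G',Z]=E[G,Z]E$, and
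\[
[P'_t,Z]=C\,[P_t,Z]\,C^T,\qquad C=(K')^{-1}EK=E^{-1}+t^2(K')^{-1}(E-E^{-1}).
\]
The last equality follows from $EK=K'E^{-1}+t^2(E-E^{-1})$. With $\theta=\|\log(x'/x)\|_\infty$, we get $\|C\|_2\le2e^\theta-e^{-\theta}\le e^{3\theta}$. So the integrand of (\ref{comm}) grows by a factor of at most $\|C\|_2^4\le e^{12\theta}$. \qed

\subsection{Proof of Theorem \ref{main}}
In the analysis of the loop, $F$ denotes the problem on the retained coordinates, of which there are at most $N$. We assume that (\ref{solve}) and (\ref{precond}) hold at every call. Call $x>0$ \emph{$\mu$-centered} if
\[
e^{-\delta}\mu\one\le x\circ\nabla F(x)\le e^{\delta}\mu\one .
\]
We show by induction that each phase ends at a centered point. Fix a phase with parameter $\mu$, and suppose that $\bar x$ is $e^\delta\mu$-centered.

Put $\rho=2\delta=1/1200$ and drop the subscript $\mu$. Let $\Pi$ be the coordinatewise projection onto the box $\mathcal B=[e^{-\rho}\bar x,\bar x]$. The function $\Phi$ is strictly convex, and tends to infinity at the boundary of the orthant and at infinity. Let $x^*$ be its minimizer, and let $\mathcal E(x)=\Phi(x)-\Phi(x^*)$.

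\begin{lemma}\label{clip}
For all $x>0$, we have $\Phi(\Pi x)\le\Phi(x)$. Moreover $x^*\in\mathcal B$ and $\mathcal E(\bar x)\le2\rho^2N\mu$.
\end{lemma}
\begin{proof}
Centering gives $\mu\one\le\bar x\circ\nabla F(\bar x)\le e^\rho\mu\one$, so $\nabla\Phi(\bar x)\ge0$. Let $\underline x=e^{-\rho}\bar x$. Homogeneity gives $\nabla\Omega(\underline x)=\nabla\Omega(\bar x)$, and so $\nabla F(\underline x)\le\nabla F(\bar x)$. Hence $\underline x\circ\nabla F(\underline x)\le\mu\one$, which means $\nabla\Phi(\underline x)\le0$.

By convexity, $\Phi(x\vee\bar x)\ge\Phi(\bar x)$ and $\Phi(x\wedge\underline x)\ge\Phi(\underline x)$ for every $x>0$. By Theorem \ref{structure}, $\Phi$ is submodular. It follows that $\Phi(x\wedge\bar x)\le\Phi(x)$ and $\Phi(x\vee\underline x)\le\Phi(x)$. This proves the first claim, and uniqueness of the minimizer gives $\Pi x^*=x^*$. Finally, by convexity,
\[
\mathcal E(\bar x)\le\langle r(\bar x),\one-x^*/\bar x\rangle\le N(e^\rho-1)\mu\rho\le2\rho^2N\mu.\qedhere
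\]
\end{proof}

The next lemma linearizes the gradient. Its second error term need not be small in the dual norm of $M$, but it is small against bounded test vectors.

\begin{lemma}\label{linear}
Let $x=x^*\circ e^s$ with $\|s\|_\infty\le\rho$. For every vector $\phi$,
\begin{equation}\label{lin}
|\langle\phi,r(x)-Ms\rangle|\le0.1\,\|\phi\|_M\|s\|_M+2\,\|\phi\|_\infty\|s\|_M^2 .
\end{equation}
Moreover,
\begin{equation}\label{gap}
0.4\,\|s\|_M^2\le\mathcal E(x)\le0.6\,\|s\|_M^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $x_t=x^*\circ e^{ts}$ for $0\le t\le1$. Then $\|\log(x_t/\bar x)\|_\infty\le2\rho$, and $24\rho=0.02$. Theorem \ref{structure} and (\ref{precond}) give $0.92M\preceq H(x_t)\preceq1.08M$. Since $\nabla\Phi(x^*)=0$,
\[
r(x)=x\circ\int_0^1\nabla^2\Phi(x_t)(x_t\circ s)\,dt=\int_0^1e^{(1-t)s}\circ\big(H(x_t)s\big)\,dt .
\]
With $\chi_t=e^{(1-t)s}-\one$, this yields
\begin{align*}
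|\langle\phi,r(x)-Ms\rangle|&\le\int_0^1\big(|\langle\phi,(H(x_t)-M)s\rangle|+|\langle\phi\circ\chi_t,H(x_t)s\rangle|\big)\,dt\\
&\le\Big(0.08\|\phi\|_M+1.08\max_t\|\phi\circ\chi_t\|_M\Big)\|s\|_M .
\end{align*}
We apply (\ref{form}) and the triangle inequality to the identity $\phi_i\chi_i-\phi_j\chi_j=\chi_i(\phi_i-\phi_j)+\phi_j(\chi_i-\chi_j)$. This gives
\[
\|\phi\circ\chi_t\|_M\le\|\chi_t\|_\infty\|\phi\|_M+\|\phi\|_\infty\|\chi_t\|_M .
\]
Here $\|\chi_t\|_\infty\le e^\rho-1$. The vector $\chi_t$ is obtained from $s$ by applying an $e^\rho$-Lipschitz function that vanishes at $0$, so (\ref{form}) gives $\|\chi_t\|_M\le e^\rho\|s\|_M$. This proves (\ref{lin}).

Next, $\mathcal E(x)=\int_0^1\langle s,r(x_t)\rangle\,dt$. Applying (\ref{lin}) at $x_t$ with $\phi=s$ gives
\[
\big|\mathcal E(x)-\tfrac12\|s\|_M^2\big|\le(0.05+2\rho/3)\|s\|_M^2,
\]
which proves (\ref{gap}).
\end{proof}

We now test the Newton equation against a truncation of the new error. This device is borrowed from elliptic equations with integrable data \cite{bg}.

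\begin{lemma}\label{contract}
Let $x\in\mathcal B$ satisfy $\mathcal E(x)\le\mathcal E(\bar x)$, and let $x^+=\Pi(x\circ e^{-u})$ be the result of line 7. Then $\mathcal E(x^+)\le\mathcal E(x)/10$.
\end{lemma}
\begin{proof}
Write $x=x^*\circ e^s$. Both points lie in $\mathcal B$, so $\|s\|_\infty\le\rho$. By Lemma \ref{clip} and (\ref{gap}), $\|s\|_M^2\le5\rho^2N\mu$. By (\ref{precond}), $\mu\|\phi\|_\infty^2\le1.05\|\phi\|_M^2$ for all $\phi$. Thus (\ref{lin}) gives
\[
\|r(x)\|_{M^{-1}}\le(1.1+5\rho\sqrt N)\|s\|_M\le2\sqrt N\|s\|_M .
\]
By (\ref{solve}), it follows that $\|r(x)-Mu\|_{M^{-1}}\le0.1\|s\|_M$.

Let $\phi$ be $s-u$ with every coordinate truncated to $[-\rho,\rho]$. Truncation is nondecreasing, is $1$-Lipschitz and fixes $0$. Comparing terms in (\ref{form}) therefore gives $\|\phi\|_M^2\le\langle\phi,M(s-u)\rangle$. Hence, by (\ref{lin}),
\[
\|\phi\|_M^2\le\langle\phi,Ms-r(x)\rangle+\langle\phi,r(x)-Mu\rangle\le0.2\|\phi\|_M\|s\|_M+2\rho\|s\|_M^2 .
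\]
Since $2\rho<0.01$, we obtain $\|\phi\|_M\le\|s\|_M/4$.

Because $x^*\in\mathcal B$, the box $[e^{-\rho}x^*,e^\rho x^*]$ contains $\mathcal B$. So $x^+=\Pi(x^*\circ e^{s-u})=\Pi(x^*\circ e^\phi)$. By Lemma \ref{clip} and (\ref{gap}),
\[
\mathcal E(x^+)\le\mathcal E(x^*\circ e^\phi)\le\frac{0.6}{16}\|s\|_M^2\le\frac1{10}\mathcal E(x).\qedhere
\]
\end{proof}

\noindent\textbf{Centering is maintained.} Write the last point of the phase as $x=x^*\circ e^s$. By Lemmas \ref{clip}--\ref{contract} and the number of steps in line 5,
\[
\|s\|_M^2\le\frac{\delta^2\mu^2}{100\mu_0}.
\]
All iterates are at most $\sqrt{\mu_0}\one$. So Theorem \ref{structure} gives $\Lambda_{ii}(\bar x)\le2\omega\sqrt{\mu_0}\le\mu_0$, and hence $M_{ii}\le3\mu_0/0.95\le4\mu_0$. Taking $\phi$ to be the $i$-th coordinate vector in (\ref{lin}), we get
\[
|r_i(x)|\le2.2\sqrt{\mu_0}\,\|s\|_M+2\|s\|_M^2\le\delta\mu/2 .
\]
Thus $x$ is $\mu$-centered. At the initial point, $0\le\partial_i\Omega\le\omega$ and $0\le b_i\le1\le\omega$. So $|x_i\partial_iF-\mu_0|\le\omega\sqrt{\mu_0}=\delta\mu_0/2$, which starts the induction.

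\medskip\noindent\textbf{The output is accurate.} The last point is centered with $\mu\le\zeta/(4N)$. In particular $\nabla F(x)>0$. For every $x'\ge0$,
\[
F(x)-F(x')\le\langle\nabla F(x),x-x'\rangle\le\langle\nabla F(x),x\rangle\le e^\delta N\mu\le\zeta/2 .
\]
It remains to account for line 2. The minimizer $x^\circ\ge0$ of the full problem has $x_i^\circ\|a_i\|\le\Omega(x^\circ)\le F(0)=1/2$. So $x^\circ_i\le1/(2\omega)$ on the deleted coordinates. Setting them to zero does not increase $\Omega$, and increases the quadratic term by at most $N/(2\omega)=\zeta/2$. The total error is at most $\zeta$.

\medskip\noindent\textbf{Cost.} Throughout, $\mu_0/\mu=O((N/\zeta)^3)$. Hence there are $O(\log(N/\zeta))$ phases, each with $O(\log(N/\zeta))$ steps. A step needs one SVD, one linear solve and $O(lN)$ other operations. The stated bounds follow from Lemma \ref{sparse}. In the sparsified version, we divide $\beta$ by the number of randomized calls and take a union bound. \qed

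\subsection{Proof of Lemma \ref{sparse}}
Let $D=\Diag(\bar x)^2+\mu I$ and $H=\Lambda(\bar x)+D$. Let $\sigma_1$ be the largest singular value of $B$ at $\bar x$. Since $\bar x\le\sqrt{\mu_0}\one$, we have $\sigma_1\le N\mu_0$ and $\Lambda(\bar x)\preceq2\mu_0I$.

\medskip\noindent\textbf{Quadrature.} Let $q_t(z)=\|[P_t,Z]\|_F^2=\sum_{i,j}(P_t)_{ij}^2(z_i-z_j)^2$. In an eigenbasis of $B^TB$, this is a nonnegative combination of functions $t^4/((t^2+\alpha)^2(t^2+\alpha')^2)$ with $\alpha,\alpha'\ge0$. The logarithm of each such function is $4$-Lipschitz in $\log t$. Also
\[
q_t(z)\le4\|P_t\|_2^2\|z\|^2\le4\min\{1,\sigma_1^2/t^2\}\|z\|^2 .
\]
Put $t_k=\mu e^{k/1000}/1000$, and let $m\ge1$ be the first index with $t_m\ge1000\sigma_1^2/\mu$. Then $m=O(\log(N/\zeta))$. Let $\widehat\Lambda$ be the Laplacian with weights
\[
\widehat w_{ij}=\frac4\pi\sum_{k<m}(t_{k+1}-t_k)(P_{t_k})_{ij}^2=\sum_{k<m}\langle v_{ki},v_{kj}\rangle^2 .
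\]
Here $v_{ki}\in\R^d$ is the $i$-th row of $(4(t_{k+1}-t_k)/\pi)^{1/4}\,V\Diag\big(\sigma/\sqrt{\sigma^2+t_k^2}\big)$.

The part of (\ref{comm}) outside $[t_0,t_m]$ is at most $(0.016/\pi)\mu\|z\|^2$. The rest agrees with $z^T\widehat\Lambda z$ within a factor $e^{0.004}$. Hence $\widehat H=\widehat\Lambda+D$ satisfies $0.99H\preceq\widehat H\preceq1.01H$, and $\widehat\Lambda\preceq3\mu_0I$. Forming $M=\widehat H$ proves the first claim. For the second, it suffices to find a sparse SDDM matrix between $0.99\widehat H$ and $1.01\widehat H$.

\medskip\noindent\textbf{Reduction to a refinement step.} We use a chain of shifts as in \cite{lmp,klmms}. Consider the matrices $\widehat H+\nu I$, where $\nu$ starts at $3\mu_0$, is halved until it is at most $\mu$, and is then set to $0$. Consecutive matrices agree within a factor $2$, and the first agrees with $D+3\mu_0I$ within a factor $2$. The chain has length $O(\log(N/\zeta))$.

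It is therefore enough to solve the following problem for each matrix $K$ in the chain. We are given an SDDM matrix $\widetilde K$ with $\widetilde O(N)$ entries and $K/5\preceq\widetilde K\preceq5K$. We must find such a matrix between $0.99K$ and $1.01K$. Below, ``with high probability'' means that the failure probability is at most $\beta$ divided by a suitable multiple of the chain length. We use the bound $\Pr(|\log(\chi_n^2/n)|>\theta)\le2e^{-c\theta^2n}$ for $0<\theta\le1$, where $c>0$ is absolute.

\medskip\noindent\textbf{Resistances.} This step follows \cite{ss}. Let $\mathbf e_i$ be the coordinate vectors, let $R_{ij}=\|\mathbf e_i-\mathbf e_j\|^2_{K^{-1}}$, and define $\widetilde R_{ij}$ in the same way from $\widetilde K$. By (\ref{form}), $\widetilde K=C^TC$ for an explicit sparse matrix $C$.

For independent standard Gaussian vectors $g^1,\dots,g^n$, the vectors $\widetilde K^{-1}C^Tg^p$ are Gaussian with covariance $\widetilde K^{-1}$. Take $n=\widetilde O(1)$. With high probability, the average of their squared $\widetilde K$-norms is at most $2N$, and for all $i,j$ the average squared difference of their $i$-th and $j$-th entries lies in $[\widetilde R_{ij}/2,2\widetilde R_{ij}]$.

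Let $z^p$ be the approximations of these vectors given by (\ref{solve}). Every vector $u$ satisfies $|u_i-u_j|\le\widetilde R_{ij}^{1/2}\|u\|_{\widetilde K}$. So the solver changes each root mean square difference by at most $0.08\widetilde R_{ij}^{1/2}$. Therefore the numbers
\[
c_{ij}=\frac{\widehat w_{ij}}n\sum_{p=1}^n(z_i^p-z_j^p)^2
\]
agree with $\widehat w_{ij}R_{ij}$ within a factor $15$. Since $\sum_{i,j}\widehat w_{ij}R_{ij}=2\,\mathrm{tr}(K^{-1}\widehat\Lambda)\le2N$, we have $\sum_{i,j}c_{ij}\le30N$. If all $c_{ij}$ vanish, then $\widehat\Lambda=0$ and we return the diagonal matrix $K$.

\medskip\noindent\textbf{Sampling without forming $c$.} We let sketches guide the sampling, in the spirit of \cite{wz}. For each pair $o=(k,p)$, define vectors in $\R^{2d}$ by
\[
\alpha_i^o=n^{-1/2}(z_i^pv_{ki},\,-v_{ki}),\qquad \eta_j^o=(v_{kj},\,z_j^pv_{kj}).
\]
Then $c_{ij}=\sum_o\langle\alpha_i^o,\eta_j^o\rangle^2$.

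Take a binary tree of depth at most $J=\lceil\log_2N\rceil$ whose leaves are the indices $j$. Draw independent vectors $\gamma_j\sim\mathcal N(0,I_{n'}/n')$, with $n'=\widetilde O(1)$. For every node $\mathcal I$ and every $o$, compute $W_{\mathcal I}^o=\sum_{j\in\mathcal I}\gamma_j(\eta_j^o)^T$ from the leaves upward. This costs $\widetilde O(Nd)$. Any one value
\[
\widehat c(i,\mathcal I)=\sum_o\|W_{\mathcal I}^o\alpha_i^o\|^2
\]
then costs $\widetilde O(d)$. Its $o$-th term is distributed as $\sum_{j\in\mathcal I}\langle\alpha_i^o,\eta_j^o\rangle^2$ times $\chi^2_{n'}/n'$. So, with high probability, every $\widehat c(i,\mathcal I)$ agrees with $\sum_{j\in\mathcal I}c_{ij}$ within a factor $e^{1/(4J+4)}$.

To sample a pair, choose $i$ with probability proportional to $\widehat c(i,\mathrm{root})$. Then descend to a leaf $j$, choosing each child $\mathcal I$ with probability proportional to $\widehat c(i,\mathcal I)$. The probability $p_{ij}$ of the pair is the product of at most $J+1$ computed ratios. Hence
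\[
p_{ij}\ge e^{-1/2}\frac{c_{ij}}{30N}\ge\frac{\widehat w_{ij}R_{ij}}{900N}.
\]
The random matrix
\[
Y=(K-\widehat\Lambda)+\frac{\widehat w_{ij}}{2p_{ij}}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^T
\]
is SDDM, has mean $K$, and satisfies $0\preceq Y\preceq451NK$. By the matrix Chernoff bound \cite{tropp}, the average of $n''$ independent copies lies between $0.99K$ and $1.01K$, except with probability $2N\exp(-10^{-4}n''/(1353N))$. So $n''=\widetilde O(N)$ samples suffice, and each costs $\widetilde O(d)$. \qed

\subsection{Proof of Theorem \ref{noexact}}
Galois theory was used to exclude solutions by radicals in \cite{bajaj}. To exclude SVDs as well, we use the fact that symmetric matrices have only real eigenvalues.

\medskip\noindent\textbf{The instance.} Let $\gamma=2\sqrt2$ and
\[
X=\begin{pmatrix}1&1&1/\sqrt2&1/\sqrt2&1/2&1/2\\0&0&1/\sqrt2&-1/\sqrt2&0&0\\0&0&0&0&\sqrt3/2&-\sqrt3/2\end{pmatrix}.
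\]
Put $\eta=(1/\sqrt{12},1/\sqrt6,2/\sqrt3)$, $v=\eta+(0,\sqrt2,\sqrt3)$ and $y=(v_1,v_1,v_2,v_2,v_3,v_3)$. Exchanging the two coordinates of a pair does not change $Q$. So its unique minimizer has the form $z=(u_1,u_1,u_2,u_2,u_3,u_3)$. For such $z$, the rows of $X\Diag(z)$ are orthogonal, and
\[
\sqrt2\,Q(z)=\tfrac12\|u-v\|^2+\sqrt{4u_1^2+2u_2^2+u_3^2}+\sqrt2|u_2|+\sqrt3|u_3| .
\]
Let $s>3$ solve
\begin{equation}\label{secular}
\frac1{(s+1)^2}+\frac1{(s-1)^2}+\frac4{(s-2)^2}=3 .
\end{equation}
Such an $s$ exists, because the left side exceeds $3$ at $s=3$ and tends to $0$. Put $t=s-3$ and
\[
u=t\Big(\frac{\eta_1}{t+4},\frac{\eta_2}{t+2},\frac{\eta_3}{t+1}\Big)>0 .
\]
By (\ref{secular}), $\sqrt{4u_1^2+2u_2^2+u_3^2}=t$. The gradient of the reduced objective then vanishes at $u$, so $u$ is the minimizer. A finite SVD procedure for $z$ would therefore compute $s$. Clearing denominators in (\ref{secular}) gives $s\,p(s)=0$, where
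\[
p(s)=3s^5-12s^4+32s^2-23s-4 .
\]

\noindent\textbf{The Galois group.} Modulo $5$, we have $2p\equiv s^5+s^4-s^2-s+2$, which has no root in $\mathbb F_5$. Suppose it has an irreducible factor $s^2-as+c$. A root of this factor satisfies $s^5=a-s$, and substitution gives
\[
a^3-2ac-a-2=0,\qquad a-a^2c+c^2+c+2=0 .
\]
The first equation forces $(a,c)\in\{(1,4),(2,1),(3,2),(4,1)\}$. At these points the second expression equals $4,2,3,2$, a contradiction. So $p$ is irreducible over $\mathbb Q$.

The values of $p$ at $-2,-1,0,4$ alternate in sign, so $p$ has at least three real roots. Equation (\ref{secular}) has one solution in each of $(-\infty,-1)$ and $(2,\infty)$, none in $(1,2)$, and at most two in $(-1,1)$ by strict convexity. One of its solutions is $0$, which is not a root of $p$. So $p$ has exactly three real roots. Its Galois group contains a $5$-cycle and a transposition, namely complex conjugation. It is therefore $S_5$.

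\medskip\noindent\textbf{The group never shrinks.} The input and all computed numbers lie in a finite tower of subfields of $\R$ starting at $\mathbb Q$. Each extension $\mathbb K'/\mathbb K$ in the tower is of one of two kinds. Either it is the splitting field of a polynomial with only real roots, or it adjoins one real radical. Indeed, the eigenvalues of a symmetric matrix give an extension of the first kind, and singular values and orthonormal bases need only further square roots.

Suppose that $p$ has Galois group $S_5$ over $\mathbb K$, and let $\Gamma\le S_5$ be its group over $\mathbb K'$. Since $\mathbb K'\subset\R$, the group $\Gamma$ contains a transposition. For the first kind, $\mathbb K'/\mathbb K$ is Galois, so $\Gamma$ is normal in $S_5$. For the second kind, $\mathbb K'$ lies in a solvable Galois extension of $\mathbb K$, so $\Gamma\supseteq A_5$. In both cases $\Gamma=S_5$. Hence $p$ stays irreducible throughout the tower, and $s$ is never computed. \qed

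\subsection{Proofs for the Applications}
\begin{proof}[Proof of Theorem \ref{outer}]
The outer estimate is standard. The model $g(x_k)+\langle\nabla g(x_k),z-x_k\rangle+\frac1{2\gamma}\|z-x_k\|^2+h(z)$ majorizes $f$, equals $f(x_k)$ at $x_k$, and is $\gamma^{-1}$-strongly convex. Hence
\[
f(x_{k+1})\le f(x_k)-\tfrac\gamma2\|\mathcal G(x_k)\|^2+\varepsilon .
\]
Summing gives $\frac1T\sum_{k<T}\|\mathcal G(x_k)\|^2\le2\Delta/(\gamma T)+\tau^2/2\le\tau^2$.

Next, $\|x_{k+1}-x_k\|\le\gamma\|\mathcal G(x_k)\|+\sqrt{2\gamma\varepsilon}$. By the Cauchy--Schwarz inequality, $\|x_k-x_0\|\le2T\gamma\tau$, and so $\|y_k\|\le\|y_0\|+4T\gamma\tau$. Every call therefore has $1/\zeta\le4(\|y_0\|/(\gamma\tau)+4T)^2$. Theorem \ref{main} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dual}]
Let $\lambda=1$, let $h^\circ$ be the dual norm of $h$, and assume $v\ne0$. Dividing the $i$-th column of $X$ and $v_i$ by the norm of that column does not change $h^\circ(v)$. So we may assume that the columns are unit vectors, and by homogeneity that $\|v\|=1$. Then $\|x\|\le h(x)\le\|x\|_1$. Hence $h^\circ\le\|\cdot\|$ and $N^{-1/2}\le h^\circ(v)\le1$.

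Let $p=\Prox_{\gamma h}(v)$. By Moreau's decomposition, $v-p$ is the projection of $v$ onto $\{h^\circ\le\gamma\}$. Thus $p=0$ if $h^\circ(v)\le\gamma$, and in all cases $h^\circ(v)\le\gamma+\|p\|$.

Put $\kappa=\xi/(3\sqrt N)$. A call with $\zeta=\kappa^2/2$ returns $z$ with $\|z-p\|\le\kappa$. If $\|z\|>\kappa$, then $h^\circ(v)>\gamma$. Otherwise $h^\circ(v)\le\gamma+2\kappa$. Bisection on $\gamma\in(0,1)$ locates $h^\circ(v)$ within $3\kappa\le\xi h^\circ(v)$ after $O(\log(1/\kappa))$ calls.
\end{proof}

\begin{proof}[Proof of Theorem \ref{schatten}]
The change of variables used for (\ref{F}) reduces the task to minimizing $F(x)=\frac12\|x-b\|^2+c\,h(x)$ over $x\ge0$ within $\zeta$, for some $c>0$. By scaling,
\[
\sigma^q=c_q\int_0^\infty\log(1+\sigma^2/t^2)\,t^{q-1}\,dt
\]
with a constant $c_q>0$. So $h$ is a positive mixture of the functions $\psi_t$ built from $X$. By (\ref{deriv}) and continuity, these functions are nondecreasing and submodular on $x\ge0$.

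Thus $F$ is submodular and has a minimizer in $[0,1]^N$. Let $n=\lceil\sqrt N/\zeta\rceil$. Rounding the minimizer down to the grid $\{0,1/n,\dots,1\}^N$ increases $F$ by at most $\|b\|_1/n\le\zeta$. As in \cite{bach}, we encode a grid point by the set $\{(i,k):1\le k\le nx_i\}$. These sets form a family closed under union and intersection on $Nn$ elements. A submodular function on such an explicitly given family can be minimized with $\mathrm{poly}(Nn)$ evaluations and operations \cite{schrijver}.
\end{proof}

\end{document}
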